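# PREDICTIVE MEMORY COMPLEXITY UNDER POWER-LAW DEPENDENCE: WHAT MUST BE STORED AND WHAT CAN BE RELEARNED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When correlations decay like a power of the lag, there is no finite-dimensional predictive state to quantize. How many bits must an arbitrary recurrent predictor then carry to come within $\Delta$ of the Bayes risk? (i) For linear processes with a power-law spectral singularity and covariances of order $k^{-\beta}$, Theorem 1 gives the answer with its exact leading constant:

$$B^\star_{\rm ex}(\Delta)=\left(\frac{1-(1-p\kappa/2)_+^3}{24\pi^2\kappa\ln 2}+o(1)\right)\ln^3\frac1\Delta,\qquad \kappa=\max\{1,2\beta-1\}.$$

Here $p$ is the Hellinger exponent of the innovations. For fractional Gaussian noise the constant is $1/(24\pi^2\ln2)$ at every Hurst index in $(1/2,1)$. With the same spectrum and uniform innovations, it is exactly $7/8$ of that. (ii) Theorem 2 shows that new observations cannot replace stored information over horizons shorter than about $\Delta^{-p/2}$. (iii) Theorem 3 shows that a nonlinear automaton can relearn slower influences with only $O(\log(1/\Delta))$ bits. (iv) Theorem 4 gives two processes with the same spectrum and the same linear Bayes predictor whose memory requirements differ by an arbitrarily large factor.

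## 1 INTRODUCTION

Anonymous (2027) defines *predictive memory complexity* (PMC) as the least number of persistent bits with which a target prediction risk can be met. For first-order autoregressions, that work reduces PMC to scalar quantization. The cost is about $\frac12\log_2(1/\Delta)$ bits, and non-Gaussianity shifts the lower bound by an additive entropy-power term.

The case that motivates long-range sequence models is different: the past matters on all time scales at once. Two obstacles then arise.

First, the predictive state is infinite-dimensional. Approximation theory says how many real modes a linear model needs. It does not say how many bits an unrestricted recurrence needs.

Second, future inputs are correlated with what has been forgotten. A predictor might discard part of its past and recover it from later observations. A converse has to control this possibility, and an optimal predictor may have to exploit it.

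We resolve both issues for power-law linear processes.

1). Theorem 1 determines PMC to first order. The converse covers randomized, time-varying, nonlinear predictors. A deterministic time-homogeneous automaton attains it.

2). Theorems 2 and 3 identify the horizon that separates storage from relearning. Neither assumes a power law.

3). Theorem 4 shows that the saving from relearning is unbounded over general spectra.

## 2 RELATED WORK

**Finite-state prediction.** Marzen & Crutchfield (2017) bound the number of predictive features of hidden Markov processes, and leave processes with infinite past–future information for further study. Feng & Meng (2026) obtain order-optimal bit bounds for hidden Markov sources and moving-window counts. They use the fact that merged histories stay merged under a common continuation. Theorem 2 starts from the same fact and determines how long common continuations remain probable. Braverman et al. (2020) prove streaming bit bounds for independent inputs.

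**Linear models of long memory.** Root-exponential rational approximation goes back to Newman (1964), with sharp asymptotics for powers due to Stahl (2003). Song (2026) obtains this error scale for finite-rank linear models of algebraic memory, corresponding to order $\ln^2(1/\Delta)$ real modes. Andersson & Yehudayoff (2025) bound the number of real registers needed for online convolution. These results count dimensions rather than bits.

**Numerical tools.** Our linear construction combines geometric time bands (Lubich & Schädle, 2002), moment expansions (Greengard & Rokhlin, 1987), and bit allocation along Hankel modes (Mullis & Roberts, 1976). The eigenvalue estimate is from Beckermann & Townsend (2017). The nodes in our converse follow the tapered clustering described by Trefethen et al. (2021). Laplace representations of autoregressive coefficients appear in Inoue (2000).

**Nonregular estimation.** Location parameters can be estimated faster than $n^{-1/2}$ when the noise density is singular (Ibragimov & Has'minskii, 1981), and regression benefits similarly (Jirak et al., 2014). We use the two-point method and robust Hellinger tests of Le Cam (1973) and Birgé (1983). The contribution here is to show that this statistical rate determines which time scales must be stored, and to compute the resulting memory.

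## 3 PREDICTIVE MEMORY COMPLEXITY: PROBLEM FORMULATION

### 3.1 What Is Being Counted?

Let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d. with law $\nu$, mean zero, variance one, and all moments finite. Let $\psi(z)=\sum_{k\ge0}\psi_kz^k$ be an outer function in $H^2$ with real coefficients and $\psi_0=1$. The observed process and its spectral density are

$$X_t=\sum_{k\ge0}\psi_k\eta_{t-k},\qquad f(\omega)=|\psi(e^{i\omega})|^2 .$$

Write $1/\psi(z)=1-\sum_{j\ge0}a_jz^{j+1}$. In every setting below $a\in\ell^1$, so

$$X_{t+1}=Y_t+\eta_{t+1},\qquad Y_t=\sum_{j\ge0}a_jX_{t-j}.$$

The Bayes predictor $Y_t$ is linear and does not depend on $\nu$.

We use the resource model of Anonymous (2027). A predictor has a state $S_t$ with at most $2^B$ values and a fixed initial state. It computes $S_t$ from $S_{t-1}$, $X_t$ and fresh randomness, and outputs $g_t(S_t)$. Updates and readouts are arbitrary measurable maps and may depend on $t$. Its excess squared-error risk is

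$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,(Y_t-g_t(S_t))^2 .$$

Let $B^\star_{\rm ex}(\Delta)$ be the least $B$ for which the infimum of this risk is at most $\Delta$. Throughout, $\lambda=\ln(1/\Delta)$.

### 3.2 Which Properties of the Process Matter?

The spectrum has **power-law index** $\beta>0$, where $\beta$ is not an odd integer, if $f$ is real-analytic on $(0,2\pi)$, $\inf f>0$, and near zero

$$f(\omega)=|\omega|^{\beta-1}f_1(\omega)+f_2(\omega),\tag{1}$$

with $f_1,f_2$ even and real-analytic and $f_1(0)\ne0$. Covariances then decay like $k^{-\beta}$.

Long memory is the case $\beta<1$. It includes fractional Gaussian noise with Hurst index $1-\beta/2$, and invertible ARFIMA processes with differencing parameter $(1-\beta)/2$. It also includes the Gaussian versions of these observed in independent white Gaussian noise. Each is scaled to unit innovation variance.

If $\nu$ has a density, also written $\nu$, put

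$$H(\delta)^2=\int\left(\sqrt{\nu(x-\delta)}-\sqrt{\nu(x)}\right)^2dx .$$

The innovations have **Hellinger exponent** $p\in(0,2]$ if $H(\delta)^2=|\delta|^{p+o(1)}$ as $\delta\to0$. Finite Fisher information gives $p=2$. Uniform and centered exponential laws give $p=1$. A standardized gamma law of shape $k$ gives $p=\min\{k,2\}$. If $\nu$ has an atom, we set $p=0$.

## 4 THEORY

### 4.1 Power-Law Predictive Memory Complexity

**Theorem 1 (The cubic memory law).** *Suppose the spectrum has power-law index $\beta$ and the innovations have exponent $p\in[0,2]$. Let $\kappa=\max\{1,2\beta-1\}$. Then*

$$\lim_{\Delta\downarrow0}\frac{B^\star_{\rm ex}(\Delta)}{\ln^3(1/\Delta)}=\frac{1-(1-p\kappa/2)_+^3}{24\pi^2\kappa\ln2}.\tag{2}$$

*The upper bound is attained by deterministic time-homogeneous predictors.*

The formula is an integral over time scales. The part of $Y_t$ on time scale $e^u$ has variance of order $e^{-\kappa u}$. Maintaining it costs $(\lambda-\kappa u)^2/(8\pi^2)$ nats per unit of $u$. Scales with $u>\lambda/\kappa$ are too weak to matter, and scales with $u>p\lambda/2$ can be relearned. Thus (2) is equivalent to

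$$B^\star_{\rm ex}(\Delta)\ln 2=\frac1{8\pi^2}\int_0^{\lambda\min\{p/2,\,1/\kappa\}}(\lambda-\kappa u)^2\,du+o(\lambda^3).\tag{3}$$

Appendix B proves the lower bound. Appendices C and D prove the upper bound.

### 4.2 What Must Be Stored

The history up to time $t$ contributes

$$\xi_t(i)=\sum_{j\ge0}a_{i+j}X_{t-j}$$

to $Y_{t+i}$. For a given predictor, define

$$m_t(i)=\mathbb E\left[(Y_{t+i}-g_{t+i}(S_{t+i}))^2\mid X_{\le t},S_t\right].$$

Call a history $(X_{\le t},S_t)$ **$(D,M)$-accurate** if $\sum_{i<j}m_t(i)\le jD$ for all $1\le j\le M$.

**Theorem 2 (An accurate state determines its future contributions).** *Let $a\in\ell^1$, and suppose $H(\delta)^2\le c_0|\delta|^{p_0}$ for all $\delta$, where $0<p_0\le2$. Assume $c_0M(8D)^{p_0/2}\le1/4$. Then any two $(D,M)$-accurate histories with the same state satisfy*

$$\sum_{i<j}\left(\xi_t(i)-\xi'_t(i)\right)^2\le8jD,\qquad 1\le j\le M.\tag{4}$$

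Accuracy so far makes the two histories hard to distinguish from new data. That forces their next contributions to agree as well, and the argument repeats.

### 4.3 What Can Be Relearned

Over a short enough interval, the contribution of the slow modes is nearly a polynomial in time.

**Theorem 3 (Relearning with logarithmic memory).** *Let $\nu$ have exponent $p\in[0,2]$. Fix $0<\epsilon<1/20$ and a degree $L$, and put*

$$R=\Delta^{-\epsilon},\qquad N=\lceil\Delta^{-p/2}R^{10}\rceil .$$

*Let $Z_i=\eta_{i+1}+P(i)+e_i$ for $0\le i<N$. Here $P$ is a polynomial of degree at most $L$ determined by $\eta_{\le0}$, and $e_i$ is determined by $\eta_{\le i}$. For small $\Delta$, a deterministic automaton with $O_{\epsilon,L}(\lambda)$ bits reads the $Z_i$ once and returns a polynomial $\widehat P$ such that*

$$\Pr\left(\|P\|\le R^{-1},\ \ \max_i|e_i|\le R^{-4}\sqrt\Delta,\ \ \|P-\widehat P\|>\tfrac12\sqrt\Delta\right)\le\Delta^{10}.$$

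*The norm is the supremum on $[0,2N]$. The automaton depends only on $\nu,\epsilon,L,\Delta$.*

### 4.4 Non-Gaussian Predictive Memory at a Fixed Spectrum

Fix a smooth function $\Lambda\ge0$ supported in $(0,1)$, with integral $1/3$. For integers $m,K\ge1$, consider the delayed echo

$$a_j=m^{-1}\Lambda(j/m-K).$$

**Theorem 4 (Equal spectra, unbounded memory gap).** *There are constants $m_0,C$ such that the following holds for all $m\ge m_0$ and $K\ge1$, with $\Delta=m^{-3/2}$. The spectrum satisfies $4/9\le f\le4$, and*

$$B^\star_{\rm ex}(\Delta)\ge\frac K5\log_2m\quad\text{for Gaussian innovations},$$

$$B^\star_{\rm ex}(\Delta)\le C\log_2m\quad\text{for uniform innovations}.$$

By comparison, the entropy-power correction between these two innovation laws is about a quarter of a bit.

## 5 IMPLICATIONS FOR CONTINUAL WORLD MODELS

For the Gaussian long-memory processes above, the best excess risk with $B$ bits is

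$$\exp\left(-(1+o(1))(24\pi^2B\ln2)^{1/3}\right).$$

This limit applies to recurrent networks, selective state-space models and compressed caches alike. Its exponent does not depend on the strength of the long memory. A bank of quantized linear recurrences attains it by updating slow registers rarely and giving weak modes few bits.

When $p\kappa<2$, the process can be predicted with asymptotically fewer bits than its Gaussian counterpart. Our construction obtains the saving through nonlinear updates, although the Bayes predictor is exactly linear. Any design that must work for every innovation law with the given spectrum pays at least the Gaussian constant. Second-order statistics therefore do not determine the state budget of a world model.

## 6 CONCLUSION

Under power-law dependence, the leading term of PMC is fixed by two exponents. One measures how fast the influence of the past decays. The other measures how fast a forgotten influence can be recovered from new data.

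The result is asymptotic, and lower-order terms may dominate at moderate accuracy. For atomic innovations we prove $B^\star_{\rm ex}=o(\lambda^3)$ but do not determine its order. Spectra with zeros or several singularities are not covered.

## A PROOFS FOR THE PREDICTIVE KERNEL

**Conventions.** Positive constants $c,C$ may depend on the process and on parameters held fixed as $\Delta\downarrow0$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, where $2\le q<\infty$, and $h$ for differential entropy in nats. Put

$$\alpha=\tfrac12(1-\beta)_+,\qquad \gamma=\beta-1+3\alpha .$$

Then $0\le\alpha<1/2$, $\gamma>0$, and $\gamma-\alpha=(\kappa-1)/2$. Also $f(\omega)\asymp|\omega|^{-2\alpha}$ on $[-\pi,\pi]$.

Beyond textbook inequalities, we use two published results.

**(ZF)** (Zamir & Feder, 1993.) If $\eta$ is a finite vector of i.i.d. variables with finite entropy $h(\nu)$, and $A$ has $n$ independent rows, then

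$$h(A\eta)\ge\tfrac12\ln\det(AA^\top)+nh(\nu).$$

This extends to square-summable infinite rows by truncation, since adding an independent vector cannot decrease entropy.

**(BT)** (Beckermann & Townsend, 2017, Theorem 2.1 and Corollary 3.2.) Let $y_i\in[y_-,y_+]\subset(0,\infty)$ and $c_i\in\mathbb R$. The eigenvalues $\mu_0\ge\mu_1\ge\cdots$ of the matrix $[c_ic_j/(y_i+y_j)]$ satisfy

$$\mu_k\le4\mu_0\exp\left(-\frac{\pi^2k}{\ln(4y_+/y_-)}\right).$$

By Riemann sums, the bound also holds for integral operators with continuous kernels of this form.

**Lemma A.1 (Mixture of time scales).** *There are $s_0\in(0,1]$ and a continuous function $w$ of constant sign on $(0,s_0]$, with $|w(s)|\asymp s^\gamma$, such that*

$$a_j=\int_0^{s_0}e^{-sj}w(s)\,ds+O(e^{-s_0j}).\tag{5}$$

*In particular, $a\in\ell^1$.*

*Proof.* The outer function $\psi(z)(1-z)^\alpha$ has boundary modulus bounded above and below. Hence $|\psi(z)|\asymp|1-z|^{-\alpha}$ in the disc. Since $\ln f$ is analytic on $(0,2\pi)$, $\psi$ extends continuously to the circle away from $1$. Fourier inversion gives

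$$a_j=-\frac1{2\pi}\int_0^{2\pi}e^{-i(j+1)\omega}\,\frac{\psi(e^{-i\omega})}{f(\omega)}\,d\omega .$$

For small $s_0$, the function $f$ continues without zeros to the rectangle $0\le\operatorname{Re}\omega\le2\pi$, $-s_0\le\operatorname{Im}\omega\le0$, with its upper corners removed. It equals $\omega^{\beta-1}f_1(\omega)+f_2(\omega)$ near zero, and $f(2\pi-\bar\omega)=\overline{f(\omega)}$. The ratio $\psi(e^{-i\omega})/f(\omega)$ is bounded on this rectangle.

Move the contour to the other three sides. The bottom contributes $O(e^{-s_0j})$. The vertical sides give (5), with

$$w(s)=-\frac1\pi e^{-s}\psi(e^{-s})\operatorname{Im}\frac1{f(-is)} .$$

Both $f_1$ and $f_2$ are real on the imaginary axis, so

$$\operatorname{Im}f(-is)=-s^{\beta-1}f_1(is)\sin\frac{\pi(\beta-1)}2 .$$

The sine is nonzero, and $|f(-is)|\asymp s^{-2\alpha}$. Thus $w$ has constant sign for small $s_0$, and $|w(s)|\asymp s^{-\alpha+\beta-1+4\alpha}=s^\gamma$. □

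**Lemma A.2 (Moments).** *For $0<\sigma\le1$ and $v\in\ell^2$,*

$$\Big\|\sum_{j\ge0}v_je^{-\sigma j}X_{t-j}\Big\|_q\le C_q\sigma^{-\alpha}\|v\|_{\ell^2}.$$

*Consequently, $\zeta_t(s)=\sum_{j\ge0}e^{-sj}X_{t-j}$ satisfies*

$$\int_0^{s_1}\|\zeta_t(s)\|_q\,|w(s)|\,ds\le C_qs_1^{\kappa/2},\qquad s_1\le s_0.\tag{6}$$

*Proof.* Normalize $\|v\|_{\ell^2}=1$. The squared transfer function is at most $C/\sigma$ and has mean at most one. On $|\omega|\le\sigma$, use $\int_{-\sigma}^{\sigma} f\le C\sigma^{1-2\alpha}$. Elsewhere, use $f\le C\sigma^{-2\alpha}$. This proves the case $q=2$.

The Marcinkiewicz–Zygmund inequality gives $\|\cdot\|_q\le C_q\|\cdot\|_2$ for linear forms in $\eta$. Finally, taking $\sigma=s/2$ and $v_j=e^{-sj/2}$ gives $\|\zeta_t(s)\|_q\le C_qs^{-\alpha-1/2}$, which implies (6). □

## B PROOFS FOR STORED MEMORY

### B.1 Proof of Theorem 2

Conditional on a history, the variables

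$$X_{t+l+1}-\sum_{j<l}a_jX_{t+l-j}=\xi_t(l)+\eta_{t+l+1},\qquad l\ge0,$$

are independent. The first $i$ of them are a fixed bijective function of the next $i$ observations.

Let $i<M$, and assume (4) for $j=i$. This assumption is empty when $i=0$. Under the two histories, the laws of the next $i$ observations have squared Hellinger distance at most

$$\sum_{l<i}H(\xi_t(l)-\xi_t'(l))^2\le c_0\,i\,(8D)^{p_0/2}\le\tfrac14,$$

by Jensen's inequality. Their total variation distance is therefore at most $1/2$.

Couple the observations maximally and use the same fresh randomness. With probability at least $1/2$, the observations agree, and so do the outputs at time $t+i$. On that event the two errors differ by exactly $\xi_t(i)-\xi_t'(i)$. Hence

$$(\xi_t(i)-\xi'_t(i))^2\le4m_t(i)+4m'_t(i).$$

Sum this inequality and its predecessors. Accuracy of both histories gives (4) for $j=i+1$. □

### B.2 Lower Bound in Theorem 1

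There is nothing to prove for $p=0$. Fix $0<p_0<p$ and $0<\theta<\min\{p_0/2,1/\kappa\}$. Since $H^2\le2$, we have $H(\delta)^2\le c_0|\delta|^{p_0}$ for all $\delta$.

This places $\sqrt\nu$ in a Sobolev space of positive order. By Sobolev embedding, $\nu\in L^r$ for some $r>1$. Jensen's inequality then gives $h(\nu)>-\infty$.

**Step 1 (accurate histories).** Put

$$U=\theta\lambda,\qquad M=\lceil\lambda^9e^U\rceil,\qquad D=\lambda^3\Delta .$$

Theorem 2 applies for small $\Delta$. Take a $B$-bit predictor with excess risk below $2\Delta$. Averaging over time gives a time $t$ with

$$\mathbb E\sum_{\ell=0}^{\lceil\log_2M\rceil}2^{-\ell}\sum_{i<2^\ell}m_t(i)\le C\lambda\Delta .$$

Every average $j^{-1}\sum_{i<j}m_t(i)$ with $j\le M$ is at most twice the double sum. By Markov's inequality, the event $\mathcal A$ that the history is $(D,M)$-accurate has probability at least $1-1/\lambda$. Fix this $t$.

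**Step 2 (test statistics).** Let

$$\rho(u)=\frac{\lambda-\kappa u}{2\pi^2},$$

which is of order $\lambda$ on $[0,U]$. Start at $u_1=5\ln\lambda$ and choose successive nodes by $\int_{u_k}^{u_{k+1}}\rho=1$. Let $u_n$ be the last node not exceeding $U$. Then $n\asymp\lambda^2$, and consecutive gaps have order $1/\lambda$.

Set $x_k=\tanh(u_k/2)$, so that $1-x_k\asymp e^{-u_k}$. The Takenaka–Malmquist functions

$$\phi_k(z)=\frac{\sqrt{1-x_k^2}}{1-x_kz}\prod_{l<k}\frac{z-x_l}{1-x_lz}=\sum_{i\ge0}\phi_{k,i}z^i$$

are orthonormal in $H^2$. On the circle $|z|=1+(1-x_k)/(4n)$, each factor in the product has squared modulus

$$1+\frac{(|z|^2-1)(1-x_l^2)}{|1-x_lz|^2}\le1+\frac Cn .$$

Cauchy's estimate therefore gives

$$|\phi_{k,i}|\le Ce^{u_k/2}\exp(-c\,i\,e^{-u_k}/n).\tag{7}$$

With $J=\lceil\lambda^5\rceil$, define

$$V_k=\sum_{0\le i<\lambda^8e^{u_k}}\phi_{k,i}\,\xi_t(J+i),\qquad V=(V_1,\dots,V_n).$$

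**Step 3 (upper bound on entropy).** Given $S_t$ and $\mathcal A$, Theorem 2 and Cauchy–Schwarz confine $V_k$ to an interval of length at most $\lambda^Ce^{(u_k-\lambda)/2}$.

Given $\mathcal A^c$, its second moment is at most $e^{C\lambda}/\Pr(\mathcal A^c)$. By the Gaussian maximum-entropy bound, this event contributes at most $O(n)$ to the conditional entropy. Replacing the weight $\Pr(\mathcal A)$ by one also costs only $O(n)$.

Since $h(V)\le(B+1)\ln2+h(V\mid S_t,\mathbf 1_{\mathcal A})$, we obtain

$$h(V)\le B\ln2-\sum_k\frac{\lambda-u_k}2+O(n\ln\lambda).\tag{8}$$

**Step 4 (a determinant bound).** By (5) and (7), $V_k$ is within $e^{-c\lambda^5}$ in $L^2$ of

$$V_k^\circ=\int_0^{s_0}e^{-sJ}\phi_k(e^{-s})\,\zeta_t(s)\,w(s)\,ds .$$

Let $v_k$ be its transfer function with respect to $X$. Then $\operatorname{Cov}(V^\circ)$ is the Gram matrix of the functions $v_k\sqrt f$ in $L^2(d\omega/2\pi)$. The reproducing property of $(1-e^{-s}z)^{-1}$ gives

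$$A_{kl}:=\langle v_k,\phi_l\rangle=\int_0^{s_0}e^{-sJ}\phi_k(e^{-s})\phi_l(e^{-s})w(s)\,ds .$$

Cauchy–Schwarz for Gram determinants, followed by Hadamard's inequality, yields

$$(\det A)^2\le\det\operatorname{Cov}(V^\circ)\prod_k\|\phi_k/\sqrt f\|^2\le C^n\det\operatorname{Cov}(V^\circ)\prod_ke^{-2\alpha u_k}.\tag{9}$$

The last step uses that $|\phi_k|^2$ is the Poisson kernel at $x_k$, and that $2\alpha<1$.

Since $w$ has constant sign, Andréief's identity gives

$$|\det A|=\int_{s_0>s_1>\dots>s_n>0}\det[\phi_k(e^{-s_l})]^2\prod_{l=1}^ne^{-s_lJ}|w(s_l)|\,ds_l .\tag{10}$$

Each $\phi_k(y)\prod_l(1-x_ly)$ is a polynomial of degree less than $n$. Therefore

$$\det[\phi_k(y_l)]=\text{const}\cdot\frac{\prod_{k<l}(y_l-y_k)}{\prod_{k,l}(1-x_ky_l)}.\tag{11}$$

At $y=x$ the matrix is triangular, and its squared determinant equals

$$\prod_k(1-x_k^2)^{-1}\prod_{k\ne l}\tanh\frac{|u_k-u_l|}2 .$$

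Restrict (10) to $e^{-s_l}=\tanh(u_l'/2)$ with $|u_l'-u_l|\le\lambda^{-6}$. Each of the $O(\lambda^4)$ factors in (11) changes by a factor $1+O(\lambda^{-5})$. Each $s_l$ ranges over an interval of length of order $\lambda^{-6}e^{-u_l}$, on which $e^{-s_lJ}|w(s_l)|\ge ce^{-\gamma u_l}$. Consequently,

$$\ln|\det A|\ge-\gamma\sum_ku_k-\sum_{k\ne l}\ln\coth\frac{|u_k-u_l|}2-O(n\ln\lambda).$$

The function $\ln\coth(|v|/2)$ decreases in $|v|$, decays exponentially, and has integral $\pi^2/2$ over $\mathbb R$. Each gap between nodes has $\rho$-mass one, and $\rho$ has bounded slope. Thus, for each $k$,

$$\sum_{l\ne k}\ln\coth\frac{|u_k-u_l|}2\le\int_{u_1}^{u_n}\rho(u)\ln\coth\frac{|u-u_k|}2\,du\le\frac{\pi^2}2\rho(u_k)+C .$$

Combining these estimates with (9) gives

$$\frac12\ln\det\operatorname{Cov}(V^\circ)\ge-\sum_k\left[\frac{\kappa-1}2u_k+\frac{\lambda-\kappa u_k}4\right]-O(n\ln\lambda).\tag{12}$$

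This determinant is at least $e^{-C\lambda^3}$. Replacing $V^\circ$ by $V$ changes it by at most $n\cdot n!\,e^{Cn\lambda-c\lambda^5}$. Hence (12) also holds for $V$.

**Step 5 (combine).** Apply (ZF) to $V$, and compare (12) with (8):

$$B\ln2\ge\sum_k\frac{\lambda-\kappa u_k}4-O(n\ln\lambda)\ge\frac1{8\pi^2}\int_0^U(\lambda-\kappa u)^2du-O(\lambda^2\ln\lambda).$$

Divide by $\lambda^3$ and let $\Delta\downarrow0$. Then let $p_0\uparrow p$ and $\theta\uparrow\min\{p/2,1/\kappa\}$. This proves the lower bound in (3). □

## C PROOFS FOR MULTIRATE LINEAR MEMORY

Fix $0<\epsilon<1/20$, and put

$$W=\epsilon\lambda,\qquad R=e^W,\qquad L=\lceil30/\epsilon\rceil .$$

Call an error *negligible* if it is $O(\Delta^{10})$ in every $L^q$. Constants may depend on $q$ and $\epsilon$, except those in $O(\epsilon\lambda^3)$. Let $\widetilde X_t$ be $X_t$ clipped to $[-1/\Delta,1/\Delta]$ and rounded to a multiple of $\Delta^{30}$.

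**Lemma C.1 (Moment buffers).** *Consider a block of $m\le\Delta^{-2}$ inputs following time $t_0$. With $O(\lambda)$ bits one can maintain estimates of*

$$\sum_{j<i}e^{-sj}X_{t_0+i-j},\qquad 0\le i\le m,$$

*for all $s\ge0$ with $s(m-1)\le1/R$. Each estimate has error $O(\Delta^{20})$ in every $L^q$, uniformly in $i$ and $s$.*

*Proof.* Store the moments $\sum_{j<i}j^l\widetilde X_{t_0+i-j}$ for $0\le l\le L$. They update exactly by the binomial theorem. In units of $\Delta^{30}$, they are integers with $O(\lambda)$ bits.

The degree-$L$ Taylor polynomial of $e^{-sj}$ has error at most $R^{-L}\le\Delta^{30}$. Since all moments are finite, $\|X_t-\widetilde X_t\|_q=O(\Delta^{30})$. Sum these errors over the block. □

For a cutoff $U$, write

$$Y_t=Y_t^{\rm fast}+Y_t^{\rm slow},\qquad Y_t^{\rm slow}=\int_0^{s_0e^{-U}}\zeta_t(s)w(s)\,ds .$$

**Proposition C.2 (Cost of the fast modes).** *Let $U\le2\lambda$ be a positive multiple of $W$. For small $\Delta$, there is a deterministic automaton whose number of states has natural logarithm at most*

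$$\frac1{8\pi^2}\int_0^U(\lambda-\kappa u)_+^2\,du+O(\epsilon\lambda^3).$$

*At every sufficiently late time, it estimates $Y^{\rm fast}_t$ with error $O(R^{-5}\sqrt\Delta)$ in every $L^q$.*

*Proof.* The exponential remainder in (5) is computed with negligible error from the last $O(\lambda)$ values of $\widetilde X$. This costs $O(\lambda^2)$ bits.

Split the remaining integral into bands

$$I=[s_0e^{-u-W},\,s_0e^{-u}],\qquad u=0,W,\dots,U-W .$$

There are at most $2/\epsilon$ bands. Fix one, and set

$$b_j=\int_Ie^{-sj}w(s)\,ds,\qquad \sigma=\tfrac12s_0e^{-u-W},\qquad m=\lceil e^{u-W}\rceil .$$

**Step 1 (the band state).** Define $z_t\in\ell^2$ by

$$z_t(i)=e^{\sigma i}\sum_{j\ge0}b_{i+j}X_{t-j}.$$

Then $z_t=G\,(e^{-\sigma j}X_{t-j})_{j\ge0}$, where $G_{ij}=e^{\sigma(i+j)}b_{i+j}$. The operator $G$ is semidefinite, and

$$\|G\|\le|\operatorname{tr}G|\le C\int_Is^{\gamma-1}ds\le Ce^{-\gamma u}.$$

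Up to sign, its nonzero eigenvalues are those of the kernel $\sqrt{|w(s)w(s')|}/(1-xx')$ on $L^2(I)$, where $x=e^{-(s-\sigma)}$. With $y=(1-x)/(1+x)$,

$$\frac1{1-xx'}=\frac{(1+y)(1+y')}{2(y+y')}.$$

Here $y=\tanh((s-\sigma)/2)$, so $y_+/y_-\le2R$. By (BT) and Lemma A.2, the $k$th coordinate of $z_t$ in the eigenbasis of $G$ has $L^q$ norm at most $C_qd_k$, where

$$d_k=R\,e^{-(\kappa-1)u/2}\,e^{-\pi^2k/(W+3)},\qquad k\ge0 .$$

**Step 2 (quantization).** Put $\delta=R^{-8}\sqrt{m\Delta}$. In that eigenbasis, consider the box whose $k$th side is $[-Rd_k,Rd_k]$ if $d_k\ge\delta$, and $\{0\}$ otherwise. It has $O(\lambda^2)$ nontrivial sides.

Let $Q$ project onto the box and then round each coordinate toward zero to a multiple of $\delta$. Rounding costs $O(\lambda\delta)$ in norm.

The distance from $z_t$ to the box is also $O(\lambda\delta)$ in $L^q$. Indeed, the omitted $d_k$ sum to $O(W\delta)$, and clipping is negligible by higher moments. Since projection is nonexpansive,

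$$\|Q(v)-z_t\|\le\|v-z_t\|+r_t\quad\text{for all }v,\qquad \|r_t\|_q=O(\lambda\delta).\tag{13}$$

**Step 3 (updates).** The exact recursion is

$$z_{t+m}(i)=e^{-\sigma m}z_t(i+m)+\int_Ie^{-(s-\sigma)i}\sum_{j<m}e^{-sj}X_{t+m-j}\,w(s)\,ds .$$

A moment buffer gives the second term with negligible $\ell^2$ error, because $\sigma^{-1/2}=O(1/\Delta)$.

Start from $\widehat z=0$. Every $m$ steps, apply this recursion to $\widehat z$ and then apply $Q$. The old error contracts by $e^{-\sigma m}$, and $\sigma m\ge s_0/(2R^2)$. By (13), at all late update times, $\|\widehat z_t-z_t\|$ has $L^q$ norm $O(R^2\lambda\delta)$.

**Step 4 (readout).** For an update time $t$ and $0\le i<m$, the band contributes

$$e^{-\sigma i}z_t(i)+\sum_{j<i}b_jX_{t+i-j}$$

to $Y_{t+i}$. The buffer supplies the second term. The first equals $\int_Ie^{-si}\zeta_t(s)w(s)\,ds$. By Taylor's theorem and (6), it is a polynomial of degree at most $L$ in $i$, up to negligible error.

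Project the vector $(e^{-\sigma i}\widehat z_t(i))_{i<m}$ orthogonally onto such polynomials. This projection has norm at most $C_L/\sqrt m$ from $\ell^2$ to $\ell^\infty$. Each output therefore has error

$$O(R^2\lambda\delta/\sqrt m)=O(\lambda R^{-6}\sqrt\Delta).$$

Summing over bands gives the required accuracy.

**Step 5 (state count).** We have $\ln(3Rd_0/\delta)\le(\lambda-\kappa u)/2+12W$. Hence the logarithm of the number of values of $\widehat z$ is at most

$$\sum_{k:\,d_k\ge\delta}\ln\frac{3Rd_k}\delta\le\frac{W+3}{2\pi^2}\left(\frac{\lambda-\kappa u}2+12W\right)_+^2+O(\lambda).$$

The sum over bands is a Riemann sum for the stated integral, with error $O(\epsilon\lambda^3)$. Buffers and phase counters add $O(\lambda)$ bits. □

**Upper bound in Theorem 1 when $p\kappa\ge2$.** Let $U$ be the first multiple of $W$ above $\lambda/\kappa+W$. By (6), $\|Y_t^{\rm slow}\|_2=o(\sqrt\Delta)$. Omit the slow part and apply Proposition C.2. Letting $\Delta\downarrow0$ and then $\epsilon\downarrow0$ gives the upper bound in (3). □

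## D PROOFS FOR RELEARNED MEMORY

### D.1 Proof of Theorem 3

Start with $\widehat P=0$ and $r=1/R$. We describe a stage that improves a bound $\|P-\widehat P\|\le r$ to $r/\sqrt R$, whenever $\sqrt\Delta/2<r\le1/R$. At most $\lceil1/\epsilon\rceil$ stages are needed. Put

$$\delta=r/R^2,\qquad N_0=\lceil\Delta^{-p/2}R^3\rceil .$$

**Step 1 (a robust test).** Suppose $r/R\le|\theta_1-\theta_0|\le2r$. We observe $N_0$ fresh innovations, each with a shift determined by its past. We construct a test that selects $\theta_b$ when all shifts lie within $2\delta$ of $\theta_b$.

First let $p>0$. Write $\nu_b=\nu(\cdot-\theta_b)$, and define

$$\chi=\frac{\nu_1-\nu_0}{\nu_1+\nu_0},\qquad \tau=\int\frac{(\nu_1-\nu_0)^2}{\nu_1+\nu_0},$$

with $0/0=0$. Then $|\chi|\le1$, $\int\chi\nu_0=-\tau/2$, and $\int\chi^2\nu_0\le\tau$. The definition of $p$ gives

$$\tau\ge H(\theta_1-\theta_0)^2\ge(r/R)^p\Delta^{o(1)},\qquad \sup_{|x|\le2\delta}H(x)^2\le(r/R^2)^p\Delta^{-o(1)}.$$

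Thus, for small $\Delta$, every translate $\nu'$ with shift within $2\delta$ of $\theta_0$ satisfies $\|\sqrt{\nu'}-\sqrt{\nu_0}\|_{L^2}\le\sqrt\tau/10$. The triangle and Cauchy–Schwarz inequalities give

$$\int\chi^2\nu'\le1.21\,\tau,\qquad \int\chi\nu'\le-\frac\tau2+0.21\,\tau\le-\frac\tau4 .$$

Let $\widetilde\chi$ be $\chi$ rounded to multiples of $\Delta^2$, and note that $\Delta^2=o(\tau)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\int e^{\widetilde\chi/8}\nu'\le e^{-\tau/200}.$$

Select $\theta_1$ if the sum of the $N_0$ scores is nonnegative, and $\theta_0$ otherwise. Iterate the last inequality conditionally, stopping if a shift leaves the allowed interval. The probability that all shifts are allowed and the test is wrong is at most

$$e^{-N_0\tau/200}\le e^{-c\sqrt R}.\tag{14}$$

The argument for $\theta_1$ is symmetric.

If $\nu$ has an atom at $x_0$, use instead

$$\chi(z)=\mathbf 1\{|z-\theta_1-x_0|\le2\delta\}-\mathbf 1\{|z-\theta_0-x_0|\le2\delta\}.$$

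Under a shift within $2\delta$ of $\theta_0$, the score is $-1$ with probability at least $\nu(\{x_0\})$. A score of $+1$ requires $0<|\eta-x_0|\le3r$, which has probability $o(1)$. Hence $\mathbb Ee^{\chi/8}\le1-c$, and the final bound in (14) still holds.

**Step 2 (estimating one value).** Let $\Theta$ consist of the multiples of $\delta$ in $[-r,r]$. A *probe* visits each candidate in $\Theta$ and tests it against every candidate at distance at least $r/R$. Each test uses fresh residuals $Z_i-\widehat P(i)$. The probe returns the first candidate that wins all its tests, or zero if there is none.

A probe lasts $O(R^4N_0)=O(N/R^3)$ steps. By Markov's inequality for polynomial derivatives, $P-\widehat P$ changes by $O(r/R^3)$ during that time. On the event in the theorem, $|e_i|\le2r/R^4$.

All shifts therefore lie within $2\delta$ of one grid point $\theta^*$, which is determined when the probe starts. If the tests involving $\theta^*$ are correct, then $\theta^*$ wins all its tests. Any candidate that wins all its tests is then within $r/R$ of $\theta^*$. The probe thus estimates $P-\widehat P$ at its starting time to within $2r/R$.

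**Step 3 (interpolation and memory).** Divide the $N$ observations into $(L+1)\lceil1/\epsilon\rceil$ slots of equal length, ignoring any remainder. Each stage uses $L+1$ slots, with one probe per slot. It interpolates their results and adds the interpolant to $\widehat P$.

The nodes are at least $cN$ apart, so the new error on $[0,2N]$ is at most $Cr/R\le r/\sqrt R$.

There are $O(R^4)$ tests in total. A union bound using (14) gives failure probability at most $\Delta^{10}$.

The automaton stores a bounded number of probe results, a score, a flag, a candidate index and a time counter. The probe results determine $\widehat P$. The total is $O(\lambda)$ bits. □

### D.2 Upper Bound in Theorem 1 When $p\kappa<2$

Use the notation of Appendix C, and take $N$ from Theorem 3. Let $U$ be the first multiple of $W$ above $p\lambda/2+12W$. Then $U\le2\lambda$, and $2Ns_0e^{-U}\le1/R$ for small $\Delta$.

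For a multiple $t_0$ of $N$ and $0\le i<2N$,

$$Y_{t_0+i}=Y^{\rm fast}_{t_0+i}+\int_0^{s_0e^{-U}}\sum_{j<i}e^{-sj}X_{t_0+i-j}\,w(s)\,ds+\int_0^{s_0e^{-U}}e^{-si}\zeta_{t_0}(s)w(s)\,ds .$$

Estimate the first term by Proposition C.2 and the second by a moment buffer. Call their combined estimate $\widetilde Y_i$. It is a function of the state at time $t_0+i$.

In the last term, replace $e^{-si}$ by its degree-$L$ Taylor polynomial. The change is negligible, and the result is a polynomial $P(i)$ determined at time $t_0$. By (6), its supremum on $[0,2N]$ has $L^q$ norm $O(e^{-\kappa U/2})=O(R^{-6})$. For all late $t_0$, therefore,

$$X_{t_0+i+1}-\widetilde Y_i=\eta_{t_0+i+1}+P(i)+e_i,\qquad \|e_i\|_q=O(R^{-5}\sqrt\Delta),$$

where $e_i$ is determined at time $t_0+i$.

Feed the first $N$ residuals to the automaton of Theorem 3. By Markov's inequality with large $q$ and a union bound, the two size conditions in that theorem fail with probability $O(\Delta^{10})$.

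For $N\le i<2N$, output $\widetilde Y_i$ plus the value $\widehat P(i)$ clipped to $[-1,1]$. Cauchy–Schwarz controls the failure event, so the $L^2$ error is at most $\frac12\sqrt\Delta+o(\sqrt\Delta)$.

Two staggered buffers and relearning automata cover all late times. They share one copy of the fast automaton and add only $O(\lambda)$ bits, including phase counters. The whole predictor is deterministic and time-homogeneous.

Proposition C.2 gives its state count. Letting $\Delta\downarrow0$ and then $\epsilon\downarrow0$ proves the upper bound in (3), and completes the proof of Theorem 1. □

## E PROOF OF THE FIXED-SPECTRUM SEPARATION

For large $m$, we have $\sum_ja_j\le1/2$. Thus $1/2\le|1/\psi|\le3/2$ on the disc, which gives $4/9\le f\le4$.

**Gaussian innovations.** Realize the process as $X=\frac23\Xi+X'$, where $\Xi$ is standard Gaussian white noise and $X'$ is an independent stationary Gaussian process.

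For a predictor with excess risk below $2\Delta$, choose $t$ so that its average error at the times $t+km$, $0\le k<K$, is below $2\Delta$. The targets $Y_{t+km}$ depend on disjoint blocks of observations before $t$.

Condition on $X'$, on $\Xi_{>t}$, and on the predictor's randomness after $t$. The targets become independent Gaussians, each with variance $\frac49\sum_ja_j^2\ge c/m$. All their estimates are now functions of $S_t$. The Gaussian rate–distortion bound gives

$$B\ge\frac K2\log_2\frac{c}{2m\Delta}\ge\frac K5\log_2m$$

for large $m$, uniformly in $K$.

**Uniform innovations.** Apply Theorem 3 with $p=1$, $\epsilon=1/120$ and $L=7$. Then

$$R=m^{1/80},\qquad N=\lceil m^{7/8}\rceil,\qquad R^{-4}\sqrt\Delta=m^{-4/5}.$$

For $0\le i\le2N\le m$,

$$Y_{t_0+i}=\sum_{j\ge0}m^{-1}\Lambda\left(\frac{i+j}m-K\right)X_{t_0-j}$$

is determined at time $t_0$.

Expand it to degree seven in $i/m$. Since $f\le4$, the coefficients have $L^q$ norm $O(m^{-1/2})$. The remainder has $L^q$ norm $O((N/m)^8)=O(1/m)$. Both bounds are uniform in $K$. The size conditions of Theorem 3 therefore fail with probability $O(\Delta^{10})$.

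Use two staggered relearning automata as in Section D.2, with $\widetilde Y_i=0$. The excess risk is at most $\Delta$, and the memory is $O(\log m)$ bits, independently of $K$. □
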